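\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\FF{\mathbb{F}}
\def\OO{\mathcal{O}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{Shallow networks for robust Lyapunov functions\\ overcome the curse of dimensionality exactly\\ on graphs with logarithmic fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider perturbed differential equations in $\R^n$ that are coupled along a graph of bounded degree and are Lipschitz and exponentially stable in the Euclidean norm, with constants independent of $n$. We ask how many neurons a network with one nonlinear layer needs to store a robust Lyapunov function with polynomially bounded gradient on the unit ball, outside a fixed neighborhood of the origin. The answer is governed by the fragment size $\kappa_\eps$, the size of the pieces into which every subgraph can be cut by deleting an $\eps$-fraction of its nodes. For every choice of the constants there is $\eps>0$ such that $n^5e^{\OO(\kappa_\eps)}$ neurons suffice, without a small-gain condition. Conversely, for every $\eps>0$ there are constants for which every graph carries a switched linear system that needs $e^{\Omega(\kappa_\eps)}/n^{\OO(1)}$ neurons, whatever the weights. Hence polynomial size suffices for all such systems on a family of graphs if and only if $\kappa_\eps=\OO(\log n)$ for every $\eps>0$. The same holds for tensor train ranks.
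\end{abstract}

\end{frontmatter}

\section{Introduction}

A Lyapunov function certifies stability and measures its robustness, but in most cases it has to be found numerically. The established methods, surveyed by \cite{GieH15}, work with a number of parameters that typically grows exponentially with the state dimension $n$.

It was shown by \cite{Gru20,Gru21} that a neural network with one nonlinear layer avoids this curse of dimensionality if a small-gain condition with subsystems of bounded dimension holds, possibly after a linear change of coordinates. Further sufficient conditions have been studied since. They concern separable control Lyapunov functions, see \cite{SpMG25}, and decaying sensitivity of value functions, see \cite{SSKG25,GruS26}. For unperturbed polynomial systems, a degree bound that does not involve $n$ is due to \cite{PeeP12}. Recent universal approximation results for Lyapunov functions include \cite{DEJA23,Liu26}.

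These results do not say when the curse can be overcome and when it cannot. The obstacle is that a stable system has many Lyapunov functions, and a lower bound has to apply to all of them. Bounds for a prescribed target function, as in \cite{EldS16,Dani17}, are therefore not enough. The bounds of \cite{MaBC06,AhmJ16} do apply to all Lyapunov functions of certain types, but they arise in fixed dimension, from systems close to instability.

In this paper we answer the question for robust Lyapunov functions of sparsely coupled systems whose interaction range, Lipschitz constant, overshoot and decay rate do not depend on $n$. More precisely, we show that the worst-case number of neurons is, up to polynomial factors, exponential in a combinatorial quantity that we call the fragment size of the coupling graph. The upper bound needs no small-gain condition. It yields a network that itself satisfies the Lyapunov inequality on the unit ball, outside a small ball around the origin. The lower bound holds on every graph and uses no complexity-theoretic hypothesis. It covers the architecture of \cite{Gru20} with arbitrary weights and arbitrary continuous sublayers, as well as radial basis functions and tensor trains. It requires a bound on the gradient of the Lyapunov function relative to its decay, but this bound may grow polynomially in $n$.

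As a consequence, networks with one nonlinear layer overcome the curse on a family of graphs of bounded degree exactly if the fragments have logarithmic size. Lattices, trees and planar graphs have this property. On expanders, and thus on typical random regular graphs, exponentially many neurons are needed. Networks with several fully connected nonlinear layers are not covered by the lower bound.

Our proofs use graph decompositions from \cite{RoWZ21,Elek21}, the regularization of \cite{LasL86} and the sampling argument of \cite{Barr93}. They also use the principle of \cite{HaLV18,ForK18} that bounded independence plus noise cannot be detected by functions of low rank. What we believe to be new is the link to stability: a graph with large fragments carries a uniformly stable system for which every Lyapunov function must distinguish two such pseudorandom distributions.

\section{Problem Formulation}

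We study perturbed systems
\begin{equation}\dot x(t)=f(x(t),w(t))\label{eq:sys}\end{equation}
whose state $x=(z_1,\ldots,z_s)\in\R^n$ is distributed over the $s$ nodes of an undirected graph $G$. Throughout, $\Delta\ge2$ is a fixed bound on the degree of $G$. The perturbation $w=(w_1,\ldots,w_s)$ is measurable with values in a compact set $\Omega=\Omega_1\times\cdots\times\Omega_s$, and $f$ is continuous. Solutions are denoted by $\varphi(t,x,w)$.

For a set $S$ of nodes, $B_j(S)$ is the set of nodes at distance at most $j$ from $S$, so that $|B_j(i)|\le(\Delta+1)^j$ for a single node $i$. The vector $x_S$ is obtained from $x$ by setting $z_i=0$ for $i\notin S$. Vector norms are Euclidean and matrix norms are the induced ones.

For parameters $\pi=(d_0,r,L,M,\lambda)$ with $d_0,r\in\N$, $L,\lambda>0$ and $M\ge1$, the family $\mathcal F(G,\pi)$ consists of all $f$ with the following properties.
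\begin{enumerate}[(A1)]
\item We have $1\le\dim z_i\le d_0$, and the component $f_i$ depends only on $z_j$ and $w_j$ for $j\in B_r(i)$.
\item We have $f(0,w)=0$ and $\|f(x,w)-f(y,w)\|\le L\|x-y\|$ for all $x$, $y$, $w$.
\item All solutions satisfy $\|\varphi(t,x,w)\|\le Me^{-\lambda t}\|x\|$ for $t\ge0$.
\end{enumerate}
Note that $s\le n\le d_0s$. Unperturbed systems are included, and the individual nodes need not be stable. Since the family is invariant under rescaling of $x$, we work on the closed unit ball $K\subset\R^n$.

\begin{definition}\label{def:lf}
Let $\rho\in(0,1/2]$ and $\Lambda\ge1$. We call $V\in C^1(K)$ a \emph{$(\rho,\Lambda)$-Lyapunov function} if $V(0)=0$, $\|DV\|\le\Lambda$ on $K$, and
\begin{equation}V(x)\ge\|x\|^2/\Lambda,\qquad DV(x)f(x,w)\le-\|x\|^2\label{eq:lf}\end{equation}
for all $w\in\Omega$ and all $x$ with $\rho\le\|x\|\le1$.
\end{definition}

Our goal is to determine, in terms of $G$, how large a neural network must be in order to represent or approximate such a function.

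\section{Graph fragments and Lyapunov functions}

\begin{definition}\label{def:frag}
For $\eps\in(0,1)$, the \emph{fragment size} $\kappa_\eps(G)$ is the least $k\ge1$ with the following property. From every set $F$ of nodes one can delete at most $\eps|F|$ nodes such that all components of the subgraph induced by the rest have at most $k$ nodes.
\end{definition}

Examples are given in Section \ref{sec:discussion}\eqref{it:ex}. We need two properties of this quantity. They are quantitative forms of results in \cite[Theorem 1.6]{RoWZ21} and \cite[Proposition 2.1]{Elek21}, respectively.

\begin{proposition}\label{prop:graph}
(a) For each $\delta\in(0,1]$ there is $\eps\in(0,1)$, depending only on $\delta$ and $\Delta$, and a random set $X$ of nodes such that $\PP(i\in X)\le\delta$ for all $i$ and all components of $G-X$ have at most $\kappa_\eps(G)$ nodes.

(b) For each $\eps\in(0,1)$ there is a nonempty set $F$ of nodes such that, in the subgraph induced by $F$,
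\[|B_j(S)|\ge\min\{(1+\eps)^j|S|,\kappa_\eps(G)\}\]
for all $S\subseteq F$ and $j\ge0$.
\end{proposition}

{\bf Proof:} (a) Let $Q=3\Delta/\delta$, $p=\lceil3/\delta\rceil$ and $\eps=\delta/(3Q^p)$. By the minimax theorem and continuity, it suffices to find for each positive probability vector $\mu$ on the nodes a set $X$ with $\mu(X)\le\delta$ that leaves components of the required size.

First delete all $i$ that have a neighbor $j$ with $\mu_j>Q\mu_i$. Their weight is at most $\Delta/Q=\delta/3$. The levels $\lfloor\log_Q\mu_i\rfloor$ of the remaining adjacent nodes differ by at most one. Next delete the nodes whose level lies in the lightest residue class modulo $p$, at cost at most $\delta/3$. In each remaining component $F$ the weights differ by a factor of at most $Q^p$. Applying Definition \ref{def:frag} to $F$ thus costs at most $\eps Q^p\mu(F)=\delta\mu(F)/3$.

(b) Let $\kappa=\kappa_\eps(G)$. The case $\kappa=1$ is trivial. Suppose that every nonempty $F$ contains a nonempty $S$ with $|S|<\kappa$ that has at most $\eps|S|$ neighbors in $F\setminus S$. Starting from any set, we can then repeatedly put such an $S$ aside and delete its neighbors. This shows $\kappa_\eps(G)\le\kappa-1$, a contradiction. Hence in some $F$ all $S$ with $|S|<\kappa$ satisfy $|B_1(S)|\ge(1+\eps)|S|$, and the claim follows by iteration. \qed

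Smooth robust Lyapunov functions are known to exist, see \cite{LiSW96}. We need a version whose constants do not depend on $n$.

\begin{proposition}\label{prop:converse}
There is $\Lambda_0\ge1$, depending only on $L$, $M$ and $\lambda$, such that for each $f\in\mathcal F(G,\pi)$ there is $U\in C^1(\R^n)$ with $U(0)=0$ and $\Lambda_0$-Lipschitz gradient that satisfies \eqref{eq:lf} with $\Lambda=\Lambda_0$ on all of $\R^n$.
\end{proposition}

{\bf Proof:} Let $Q(x)=\sup_{t\ge0,\,w}e^{\lambda t/2}\|\varphi(t,x,w)\|$. By (A3), the supremum may be restricted to $t\le T:=(2/\lambda)\ln M$. Hence $Q$ is Lipschitz with constant $H=e^{(L+\lambda/2)T}$. Moreover, $Q(0)=0$ and $Q(x)\ge\|x\|$. Fix a constant $w$ and denote its flow by $\varphi_t$. Then $Q(\varphi_tx)\le e^{-\lambda t/2}Q(x)$.

Choose $\mu\ge H^2\ge1$ so large that
\begin{align*}
e^{-\lambda t}a+e^{2Lt}b&\le e^{-\lambda t/2}(a+b),\\
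e^{\lambda t/2}a-e^{2Lt}b&\ge e^{\lambda t/4}(a-b)
\end{align*}
whenever $0\le t\le1$ and $0\le b\le H^2a/\mu$. As in \cite{LasL86}, define
\begin{align*}
U_1(x)&=\min_y\{Q(y)^2+\mu\|x-y\|^2\},\\
U_2(x)&=\max_z\{U_1(z)-2\mu\|x-z\|^2\}.
\end{align*}
Writing $y=x-v$ shows that $\sqrt{U_1}$ is $H$-Lipschitz. Thus $U_1(z)\le H^2\|z\|^2$, the maximum exists, and $U_2(0)=0$. We also have $U_2(x)\ge U_1(x)\ge\|x\|^2/2$.

The functions $U_2+2\mu\|\cdot\|^2$ and $U_1-\mu\|\cdot\|^2$ are convex and concave, respectively. Furthermore, $U_2(x)-2\mu\|x\|^2$ is the maximum over $z$ of the jointly concave function $U_1(z)-\mu\|z\|^2-\mu\|z-2x\|^2$, so it is concave. Therefore $U_2$ is $C^1$ with $4\mu$-Lipschitz gradient.

Let $y$ be a minimizer for $U_1(x)$. Moving $y$ towards $x$ shows $\mu\|x-y\|\le HQ(y)$. Using $\varphi_ty$ as a competitor and the first inequality above with $a=Q(y)^2$ and $b=\mu\|x-y\|^2$, we get
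\[U_1(\varphi_tx)\le e^{-\lambda t/2}U_1(x),\qquad 0\le t\le1.\]
Likewise, a maximizer $z$ for $U_2(\varphi_tx)$ satisfies $2\mu\|\varphi_tx-z\|\le H\sqrt{U_1(z)}$. With $a=U_1(z)$, $b=2\mu\|\varphi_tx-z\|^2$ and the competitor $\varphi_{-t}z$ we obtain
\[U_2(x)\ge e^{\lambda t/2}a-e^{2Lt}b\ge e^{\lambda t/4}U_2(\varphi_tx).\]
Differentiating at $t=0$ yields $DU_2(x)f(x,w)\le-\lambda\|x\|^2/8$, so $U=8U_2/\lambda$ has all required properties. \qed

We call a function \emph{$d$-separable} if it is a finite sum of functions that each depend on at most $d$ coordinates. The next theorem replaces the small-gain theorem in the approach of \cite{Gru20}. Its proof averages over decompositions, in the spirit of \cite{Bake94}.

\begin{theorem}\label{thm:sep}
For each $\pi$ there is $\eps\in(0,1)$ such that the following holds for all $G$ and $f\in\mathcal F(G,\pi)$. There is a random partition $\mathcal P$ of the nodes into sets of size at most $\kappa_\eps(G)$ for which
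\begin{equation}V(x)=4\,\E\sum_{S\in\mathcal P}U(x_S)\label{eq:V}\end{equation}
satisfies \eqref{eq:lf} and $\|DV(x)\|\le\Lambda\|x\|$ on $\R^n$ with $\Lambda=4\Lambda_0$. In particular, $V$ is $d_0\kappa_\eps(G)$-separable.
\end{theorem}

{\bf Proof:} For a set $S$, let $\partial S$ consist of all $i$ for which $B_{2r}(i)$ meets both $S$ and its complement. Consider
\[e_S=f(x,w)_S-f(x_S,w).\]
Its $i$-th component vanishes if $B_r(i)$ is contained in $S$ or disjoint from $S$. Otherwise $B_r(i)\subseteq\partial S$, so the component does not change when $x$ is replaced by $x_{\partial S}$. Hence (A2) gives $\|e_S\|\le2L\|x_{\partial S}\|$. Since $DU(0)=0$, the derivative of $x\mapsto U(x_S)$ along $f$ satisfies
\begin{align*}
DU(x_S)\big(f(x_S,w)+e_S\big)&\le-\|x_S\|^2+2\Lambda_0L\|x_S\|\|x_{\partial S}\|\\
&\le-\tfrac12\|x_S\|^2+2\Lambda_0^2L^2\|x_{\partial S}\|^2.
\end{align*}

Let $\Delta_0=(\Delta+1)^{2r}$ and take $\eps$ and $X$ from Proposition \ref{prop:graph}(a) with $\delta=\min\{1,(8\Lambda_0^2L^2\Delta_0^2)^{-1}\}$. Let $\mathcal P$ consist of the components of $G-X$ and the singletons in $X$. A node $i$ lies in $\partial S$ for at most $\Delta_0$ sets $S\in\mathcal P$, and for none if $B_{2r}(i)$ avoids $X$. Thus $\E\sum_S\|x_{\partial S}\|^2\le\Delta_0^2\delta\|x\|^2$, which gives
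\[DV(x)f(x,w)\le-2\|x\|^2+\|x\|^2.\]
The other bounds follow from $\sum_S\|x_S\|^2=\|x\|^2$ and the fact that the gradients of the summands in \eqref{eq:V} are orthogonal. \qed

\section{Neural networks and tensor trains}

For the upper bound we use networks with one hidden layer of $N$ neurons,
\begin{equation}W(x)=a_0+\sum_{j=1}^Na_j\,\sigma(v_j\cdot x+t_j).\label{eq:net1}\end{equation}
Here $\sigma\in C^\infty(\R)$ is any fixed function that is not a polynomial. For the lower bound we admit the much larger class
\begin{equation}W(x)=\sum_{j=1}^Ng_j(T_jx,\|x\|),\qquad T_j\in\R^{d\times n},\label{eq:net2}\end{equation}
with arbitrary matrices $T_j$ and arbitrary continuous $g_j$. For $d=1$ it contains \eqref{eq:net1} and all sums of $N$ radial basis functions. For $d=d_{\max}$ it contains the architecture of \cite{Gru20}, in which a linear layer feeds sublayers with $d_{\max}$ inputs each. These sublayers may have any width and depth.

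A \emph{tensor train of rank $R$} is a product $A_1(x_{i_1})\cdots A_n(x_{i_n})$ of matrix-valued functions of size at most $R\times R$, where $i_1,\ldots,i_n$ is some ordering of the coordinates. We refer to \cite{Osel11}, and to \cite{DoKK21} for its use in control. We say that a function on a product set has \emph{rank at most $R$} if, for some ordering of the variables and each $i$, the functions of the first $i$ variables obtained by fixing the others span a space of dimension at most $R$. Tensor trains of rank $R$ have this property, and so do their restrictions to product sets.

The first proposition provides an approximation including the gradient. Its bound is polynomial as long as the summands depend on $\OO(\log n)$ variables.

\begin{proposition}\label{prop:approx}
Let $V(x)=\E\sum_{S\in\mathcal P}g_S(x_S)$, where $\mathcal P$ is a random partition of the coordinates into sets of size at most $\nu$. Assume that $g_S(0)=0$, $Dg_S(0)=0$ and that $Dg_S$ is $\Lambda$-Lipschitz, $\Lambda\ge1$. Then for each $\eta\in(0,1]$ there is a network \eqref{eq:net1} with $W(0)=0$,
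\[\max_K\|DW-DV\|\le\eta\quad\mbox{and}\quad N\le n^5e^{C\nu},\]
where $C$ depends only on $\Lambda$ and $\eta$. The same holds for a polynomial tensor train of rank at most $n^5e^{C\nu}$.
\end{proposition}

{\bf Proof:} \emph{Step 1: smoothing at all scales.} Fix $S$ and regard $g=g_S$ as a function of $\zeta\in\R^{|S|}$. Choose a smooth $\psi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\psi(2^jt)=1$ for $t>0$, and put $g_j(\zeta)=g(\zeta)\psi(2^j\|\zeta\|)$. Then $g=\sum_{j\ge0}g_j$ on the unit ball. By the product rule, $Dg_j$ is Lipschitz with constant $\Lambda'=C_1\Lambda$, where $C_1\ge1$ is absolute. In particular $\|Dg_j\|\le2^{1-j}\Lambda'$.

Let $\delta=\eta/(20\Lambda')$ and $J=\lceil\log_2(\sqrt n/\delta)\rceil$. Let $\chi_j$ be the uniform probability density on the ball of radius $\delta2^{-j}$, and set $h_S=\sum_{j=0}^Jg_j*\chi_j$. The difference $D(g_j*\chi_j)-Dg_j$ has norm at most $\Lambda'\delta2^{-j}$ and vanishes unless $\|\zeta\|\ge2^{-j-2}$. Consequently,
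\[\|Dh_S(\zeta)-Dg(\zeta)\|\le8\Lambda'\delta\|\zeta\|+2\Lambda'2^{-J}\]
for $\|\zeta\|\le1$. The errors for different $S\in\mathcal P$ are orthogonal. Hence $\widetilde V(x)=\E\sum_Sh_S(x_S)$ satisfies $\|D\widetilde V-DV\|\le10\Lambda'\delta=\eta/2$ on $K$.

\emph{Step 2: an integral of ridge functions.} Write $h_S(\zeta)=\int\hat h_S(\omega)e^{i\omega\cdot\zeta}d\omega$. By the inequality of Cauchy--Schwarz and Plancherel's theorem, $\hat h_S$ is integrable and
\begin{align*}
\int\|\omega\|^2|\hat h_S|\,d\omega&\le\sum_{j=0}^J\|{\rm tr}\,D^2g_j\|_{L^2}\|\chi_j\|_{L^2}\\
&\le(J+1)\,|S|\,\Lambda'(2/\delta)^{\nu/2}.
\end{align*}
Here we used that $g_j$ is supported in a ball whose radius is $2/\delta$ times that of the support of $\chi_j$. As $h_S$ vanishes near $0$, we may replace $e^{i\omega\cdot\zeta}$ by $e^{i\omega\cdot\zeta}-1-i\omega\cdot\zeta$. Taking real parts and summing over $S$, we obtain
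\[\widetilde V(x)=B\,\E\,\phi(u\cdot x),\qquad B=n(J+1)\Lambda'(2/\delta)^{\nu/2}.\]
In this formula $u$ is a random unit vector and $\phi$ is a random function with $\phi(0)=\phi'(0)=0$ and $|\phi''|\le1$.

\emph{Step 3: sampling.} Let $\beta=\eta/(14B)$. On $K\times K$, the function $(x,v)\mapsto\phi'(u\cdot x)\,u\cdot v$ is bounded by $1$ and $1$-Lipschitz in each argument. The ball $K$ has a $\beta$-net with at most $(3/\beta)^n$ points. By Hoeffding's inequality and a union bound, there are $I=\OO(n\beta^{-2}\log(3/\beta))$ samples $(\phi_i,u_i)$ whose average approximates the expectation of this function within $\beta$ on pairs of net points, and thus within $5\beta$ on $K\times K$.

By Jackson's theorem there are polynomials $p_i$ of degree $\ell=\OO(1/\beta)$ with $p_i(0)=0$ and $|p_i'-\phi_i'|\le\beta$ on $[-1,1]$. The gradient of $(B/I)\sum_ip_i(u_i\cdot x)$ is then within $6B\beta$ of $D\widetilde V$. This function is a tensor train of rank at most $I(\ell+1)$, because the powers of degree at most $\ell$ of the partial sums of $u_i\cdot x$ can be updated linearly, one coordinate at a time.

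Finally, there is $t_0$ with $\sigma^{(j)}(t_0)\ne0$ for all $j$, see \cite{Mhas96,Pink99}. The $j$-th difference quotient of $v\mapsto\sigma(vt+t_0)$ on the points $0,h,\ldots,jh$ tends to $\sigma^{(j)}(t_0)t^j$ in $C^1([-1,1])$ as $h\to0$. Thus $\ell+1$ neurons approximate $p_i$ in $C^1$ within $\beta$. After adjusting $a_0$ we have $W(0)=0$ and a total error of at most $\eta/2+7B\beta=\eta$. The number of neurons is $I(\ell+1)=\OO(n\beta^{-7/2})\le n^5e^{C\nu}$. \qed

The remaining two propositions serve the lower bound. The first shows that a function \eqref{eq:net2} that is close to a Lipschitz function is close to a function of low rank, no matter how large its terms are. It rests on the fact that rotation invariant operators preserve ridge functions, which is also exploited in \cite{Maio99,Dani17}.

\begin{proposition}\label{prop:rank}
Let $\mathbb S\subset\R^\nu$, $\nu\ge2$, be a sphere around $0$ of radius $R_0\le1$. Let $V$ be $\Lambda$-Lipschitz on $\mathbb S$ and let $W$ be of the form \eqref{eq:net2} with $|W-V|\le\eta$ on $\mathbb S$. Then for each integer $\ell\ge1$ there is $\widetilde W$ with
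\[|\widetilde W-V|\le\eta+\Lambda\sqrt{2\nu/\ell}\quad\mbox{on }\mathbb S\]
that has rank at most $N\binom{\ell+d}{d}$ on every product set contained in $\mathbb S$.
\end{proposition}

{\bf Proof:} For $x\in\mathbb S$, let $Z_x\in\mathbb S$ be random with density proportional to $(R_0^2+x\cdot z)^\ell$, and set $\widetilde W(x)=\E W(Z_x)$. The variable $\|x-Z_x\|^2/(4R_0^2)$ has a beta distribution with parameters $(\nu-1)/2$ and $\ell+(\nu-1)/2$. Hence $\E\|x-Z_x\|^2\le2\nu/\ell$, which proves the error bound.

The normalizing constant of the density is the same for all $x\in\mathbb S$. Up to this constant, the $j$-th term of $\widetilde W$ is
\[\int_{\mathbb S}g_j(T_jz,R_0)\,(R_0^2+x\cdot z)^\ell\,dz.\]
This is a polynomial in $x\in\R^\nu$ of degree at most $\ell$. It is invariant under all orthogonal maps that fix the row space $Y$ of $T_j$ pointwise. It is therefore a polynomial in the projection of $x$ onto $Y$ and the squared norm of the projection onto $Y^\perp$. On $\mathbb S$ the latter can be eliminated, and we are left with a polynomial of degree at most $\ell$ in at most $d$ linear forms.

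After some variables are fixed, this is a polynomial of degree at most $\ell$ in the restrictions of these forms to the other variables. Such polynomials form a space of dimension at most $\binom{\ell+d}{d}$. \qed

Now let $\nu=qm$ with $q\ge2$, and divide the coordinates of $\{\pm1\}^\nu$ into $m$ blocks of length $q$. A random vector $\hat b\in\{\pm1\}^\nu$ is \emph{$k$-wise uniform} if any $k$ of its entries are jointly uniform. We call $b$ \emph{$(k,q)$-noisy} if it arises from such a $\hat b$ as follows: independently in each block, one uniformly chosen entry is replaced by a uniform sign. Clearly $b$ is again $k$-wise uniform.

The next statement adapts \cite[Lemma 6.3]{ForK18} from branching programs to bounded functions of low rank.

\begin{proposition}\label{prop:fool}
Let $\Phi:\{\pm1\}^\nu\to[-B,B]$ have rank at most $R\ge1$, and let $\bar\Phi$ be its mean. If $b$ is $(k,q)$-noisy, then
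\[|\E\Phi(b)-\bar\Phi|\le2\nu RB\,e^{-k/(4q)}.\]
\end{proposition}

{\bf Proof:} The claim is trivial for $k\le1$, so let $k'=\lfloor k/2\rfloor\ge1$. Number the variables in the order given by the rank assumption, and expand $\Phi$ in the monomials $\prod_{j\in J}b_j$. Write $\Phi=\Phi_0+\sum_{i=1}^\nu\Phi_i$. Here $\Phi_0$ collects the terms with $|J|<k'$, and $\Phi_i$ collects those in which the $k'$-th smallest element of $J$ is $i$. Then $\E\Phi_0(b)=\bar\Phi$.

Fix $i$ and split $b=(b',b'')$ after position $i$. Take a basis of the span of the functions $\Phi(\cdot,b'')$, and choose interpolation points $b'_j$ that maximize the modulus of its determinant. By Cramer's rule the associated Lagrange functions satisfy $|u_j|\le1$, and
\[\Phi(b',b'')=\sum_ju_j(b')\,\Phi(b'_j,b'')\]
with at most $R$ terms. We obtain $\Phi_i$ by keeping in each $u_j$ only the monomials with $|J|=k'$ and $i\in J$.

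Condition on $\hat b$ and on the set $Z$ of replaced entries, and average over the new signs. The average of each product factorizes. The second factor remains bounded by $B$. In the first factor, the monomials that meet $Z$ disappear. The remaining ones are orthonormal with respect to $\hat b$, since $2k'\le k$. Moreover,
\[\PP(J\cap Z=\emptyset)\le e^{-|J|/q}.\]
The squared coefficients of $u_j$ sum to at most $1$, so the first factor has mean square at most $e^{-k'/q}$. Thus $|\E\Phi_i(b)|\le RBe^{-k'/(2q)}$, and summing over $i$ proves the claim. \qed

\section{Results}

\subsection{How many neurons suffice}

\begin{theorem}\label{thm:upper}
For each $\pi$ there are $\eps\in(0,1)$ and $\Lambda\ge1$, and for each $\rho\in(0,1/2]$ there is $C>0$, such that the following holds for every graph $G$ of degree at most $\Delta$. Every $f\in\mathcal F(G,\pi)$ has a $(\rho,\Lambda)$-Lyapunov function that is a network \eqref{eq:net1} with
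\[N\le n^5e^{C\kappa_\eps(G)}.\]
It also has one that is a tensor train whose rank obeys the same bound.
\end{theorem}

{\bf Proof:} Take $\eps$ and $V$ from Theorem \ref{thm:sep} and put $\Lambda_1=4\Lambda_0$. Proposition \ref{prop:approx} applies with $\nu=d_0\kappa_\eps(G)$ and $\eta=\rho/(2\max\{L,\Lambda_1\})$. For $x\in K$, the resulting $W$ satisfies $\|DW(x)\|\le2\Lambda_1$ and
\begin{align*}
W(x)&\ge\|x\|^2/\Lambda_1-\eta\|x\|,\\
DW(x)f(x,w)&\le-\|x\|^2+\eta L\|x\|.
\end{align*}
Hence $2W$ is a $(\rho,4\Lambda_1)$-Lyapunov function. \qed

\subsection{A stable system with hidden transitions}

We now construct a system that can move each member of a large set of sign patterns $b$ to a mirror image $\tau b$. It is stable because this move cannot be repeated without a loss. A Lyapunov function must be larger at $b$ than at $\tau b$, although the two look alike on any small set of coordinates. Products of vectors are taken entrywise in what follows.

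\begin{proposition}\label{prop:hard}
For each $\eps\in(0,1)$ there are $q,r\in\N$, depending only on $\eps$ and $\Delta$, with the following property. For every $G$ and $k=\lfloor\kappa_\eps(G)/2501\rfloor$ there exist
\begin{itemize}
\item a system $f\in\mathcal F(G,(q,r,4,5,1/2))$ that is linear in $x$ and has finite $\Omega$,
\item a coordinate subspace $\R^\nu\subseteq\R^n$ and $\tau\in\{\pm1\}^\nu$,
\item a $(k,q)$-noisy random vector $b\in\{\pm1\}^\nu$,
\end{itemize}
such that for every possible value of $b$ some constant perturbation steers
\[x(b):=(2b+\tau b)/\sqrt{8\nu}\]
to $x(\tau b)$ in time $\ln2$, with $1/4\le\|x(t)\|^2\le9/10$ along the way.
\end{proposition}

{\bf Proof:} Take $F$ from Proposition \ref{prop:graph}(b). All distances in this proof refer to the subgraph induced by $F$; they are no smaller than those in $G$. Choose $r_0$ with $(1+\eps)^{r_0}\ge2501$. Then
\begin{equation}|B_{r_0}(S)|\ge2501\,|S|\quad\mbox{for }|S|\le k.\label{eq:expand}\end{equation}
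Let $\Delta_1=(\Delta+1)^{2r_0}$, choose $p$ with $2^p\ge50\Delta_1$, and put $q=2500p$. Each node of $F$ carries a block of $q$ coordinates, so $\nu=q|F|$. Each block $\tau_i$ of $\tau$ consists of $q/2$ entries $1$ and $q/2$ entries $-1$.

\emph{Step 1: a local code.} We use a sparse linear generator, as in \cite{MoST06}, but adapted to the given graph. For $i\in F$ and $v\in B_{r_0}(i)$, let $A_{iv}\in\FF_2^{q\times p}$ be independent and uniform. For $\xi=(\xi_v)_{v\in F}$ with $\xi_v\in\FF_2^p$, define $\hat b_i(\xi)\in\{\pm1\}^q$ by applying $a\mapsto(-1)^a$ to the entries of $\sum_vA_{iv}\xi_v$. We claim that the matrices can be chosen such that
\begin{enumerate}[(C1)]
\item $\hat b(\xi)$ is $k$-wise uniform for uniform $\xi$,
\item $|\sum_{i\in S}\tau_i\cdot\hat b_i(\xi)|\le q|B_{r_0}(S)|/25$ for all $\xi$ and $S\subseteq F$.
\end{enumerate}

Call a nonempty set $S$ a cluster if it is connected when nodes at distance at most $2r_0$ are joined. For a cluster $S$, let $\mathcal E_S$ be the event that one of the following two things happens.

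The first is that $|S|\le k$ and there are nonzero $y_i\in\FF_2^q$, $i\in S$, with $\sum_{i\in S\cap B_{r_0}(v)}A_{iv}^Ty_i=0$ for all $v\in B_{r_0}(S)$. For fixed $y_i$ these sums are independent and uniform. By \eqref{eq:expand}, the probability is at most
\[2^{q|S|}2^{-p|B_{r_0}(S)|}\le2^{-p|S|}.\]

The second is that (C2) fails for $S$ and some $\xi$. Let $m_S=|B_{r_0}(S)|\ge|S|$. Only $2^{pm_S}$ values of $\xi$ need to be considered. For each of them the blocks $\hat b_i(\xi)$ are independent. Each block is either uniform or equal to $(1,\ldots,1)$, and in the latter case it contributes $0$. By Hoeffding's inequality the probability is at most
\[2^{pm_S}\cdot2e^{-qm_S/1250}=2\,(2/e^2)^{pm_S}\le2\cdot2^{-p|S|}.\]

The event $\mathcal E_S$ depends only on the $A_{iv}$ with $i\in S$. We apply the Lov\'asz local lemma, see \cite{AloS16}, in the manner of \cite{BilL06}. It states that all $\mathcal E_S$ can be avoided if
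\[\PP(\mathcal E_S)\le t_S\prod_{S'\cap S\ne\emptyset}(1-t_{S'})\]
for suitable $t_S\in[0,1)$. We take $t_S=(4e\Delta_1)^{-|S|}$. By the standard count of connected subgraphs, each node lies in at most $(e\Delta_1)^j$ clusters of size $j$, so $\sum_{S\ni i}t_S\le1/3$. The right hand side is thus at least $(6e\Delta_1)^{-|S|}\ge3\cdot2^{-p|S|}$, as required.

An arbitrary set splits into maximal clusters, and their $r_0$-neighborhoods are disjoint. This gives (C2) for all $S$. It also shows that a linear relation over $\FF_2$ among at most $k$ blocks would contain one supported on a cluster. No such relation exists, which proves (C1).

Let $\Omega_i=\FF_2^p\times\{0,\ldots,q\}$. For $w_i=(\xi_i,j_i)$, let $b(w)$ be $\hat b(\xi)$ with entry $j_i$ of block $i$ flipped, where $j_i=0$ means no flip. The $(k,q)$-noisy vector $b$ obtained from $\hat b(\xi)$ takes only values of the form $b(w)$.

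\emph{Step 2: a local averaging matrix.} Let $\mathcal L$ be the Laplacian of the subgraph, whose spectrum lies in $[0,2\Delta]$. Set
\[P=(I-\mathcal L/(2\Delta))^{r_1},\qquad r_1=r_0\Delta_1\Delta.\]
Then $P$ is symmetric, $\|P\|\le1$ and $P\mathbf1=\mathbf1$. For $b=b(w)$ and $b'=b(w')$ let $h_i=\tau_i\cdot(b_ib'_i)/q$. We claim that
\begin{equation}\|P\,{\rm diag}(h)\,P\|\le1/5.\label{eq:PHP}\end{equation}
Since $\hat b(\xi)\hat b(\xi')=\hat b(\xi+\xi')$, the number $h_i$ differs from $\hat h_i=\tau_i\cdot\hat b_i(\xi+\xi')/q$ by at most $4/q\le1/25$.

Let $\|v\|=1$, $g=Pv$ and $g_i^*=\max_{j\in B_{r_0}(i)}|g_j|$. Because $t(1-t)^{2r_1}\le1/(2r_1)$ on $[0,1]$, we have $g^T\mathcal Lg\le\Delta/r_1$. Connect each $i$ to a node realizing $g_i^*$ by a shortest path. The paths have length at most $r_0$, and each edge lies on at most $\Delta_1$ of them. Therefore
\[\sum_i(g_i^*-|g_i|)^2\le r_0\Delta_1\,g^T\mathcal Lg\le1,\]
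so $\|g^*\|\le2$. Applying (C2) to the sets $S_t=\{i:g_i^2>t\}$ yields
\[\Big|\sum_i\hat h_ig_i^2\Big|\le\frac1{25}\int_0^\infty|B_{r_0}(S_t)|\,dt=\frac{\|g^*\|^2}{25}\le\frac4{25}.\]
This proves \eqref{eq:PHP}.

\emph{Step 3: the system.} For a sign vector $b$, define the isometry $E_b:\R^F\to\R^\nu$ by $(E_bv)_i=v_ib_i/\sqrt q$. With $\gamma=3/(2\ln2)<5/2$, consider on $\R^\nu$ the system
\[\dot x=-x+\gamma A(w)x,\qquad A(w)=E_{\tau b(w)}P^2E_{b(w)}^T.\]
Nodes outside $F$ get the scalar dynamics $\dot z_i=-z_i$. Then (A1) holds with $r=2r_1+r_0$ and (A2) holds with $L=4$.

Since $E_b^TE_{\tau b'}={\rm diag}(h)$, inequality \eqref{eq:PHP} shows that any product of $j\ge1$ matrices $A(w)$ has norm at most $5^{1-j}$. The Peano--Baker series gives
\[\|\varphi(t,x,w)\|\le5e^{-t}e^{\gamma t/5}\|x\|\le5e^{-t/2}\|x\|,\]
which is (A3).

\emph{Step 4: the transitions.} Keep $w$ constant and let $b=b(w)$. Then $E_b^Tb=\sqrt q\,\mathbf1$ and $E_b^T(\tau b)=0$. Hence $A(w)b=\tau b$ and $A(w)(\tau b)=0$. The solution starting in $x(b)$ is therefore $(\alpha b+\beta\tau b)/\sqrt{8\nu}$ with
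\[\alpha(t)=2e^{-t},\qquad\beta(t)=e^{-t}(1+2\gamma t).\]
On $[0,\ln2]$, the function $\alpha$ decreases from $2$ to $1$ and $\beta$ increases from $1$ to $2$. The solution thus ends in $x(\tau b)$. Its squared norm is $(\alpha^2+\beta^2)/8\ge1/4$. At $t=(\ln2)/2$ we have $\alpha^2=2$ and $\beta^2=25/8$, so $\alpha^2+\beta^2\le4+25/8<7.2$ on the whole interval. \qed

\subsection{How many neurons are needed}

\begin{theorem}\label{thm:lower}
For each $\eps\in(0,1)$ there are $c>0$ and parameters $\pi=(d_0,r,4,5,1/2)$, depending only on $\eps$ and $\Delta$, such that every graph $G$ of degree at most $\Delta$ carries a switched linear system $f\in\mathcal F(G,\pi)$ with the following property. Let $\kappa=\kappa_\eps(G)$, let $\Lambda\ge1$, let $V$ be any $(1/2,\Lambda)$-Lyapunov function of $f$, and let $|W-V|\le1/50$ on $K$.
\begin{enumerate}[(a)]
\item The function $V$ is not $d$-separable for any $d\le c\kappa$.
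\item If $W$ is a tensor train of rank $R$, in any ordering of the coordinates, then
\[R\ge\frac{e^{c\kappa}}{160\,n\Lambda}.\]
\item If $W$ is of the form \eqref{eq:net2} and $\ell=\lceil2\cdot10^4\,n\Lambda^2\rceil$, then
\[N\ge\frac{e^{c\kappa}}{160\,n\Lambda\binom{\ell+d}{d}}\ge\frac{e^{c\kappa}}{160\,n\Lambda\,(\ell+1)^d}.\]
\end{enumerate}
\end{theorem}

{\bf Proof:} We use the system from Proposition \ref{prop:hard} and set $c=1/(10004q)$. Integrating \eqref{eq:lf} along the transition gives
\begin{equation}V(x(b))-V(x(\tau b))\ge(\ln2)/4>1/6\label{eq:gap}\end{equation}
for every possible value of $b$. Both $b$ and $\tau b$ are $(k,q)$-noisy, and each coordinate of $x(b)$ depends only on the corresponding entry of $b$.

(a) If $V$ were $d$-separable with $d\le c\kappa$, then $d\le k$. The two terms in \eqref{eq:gap} would then have the same expectation, a contradiction.

(b) and (c). The set of all $x(b)$ with $b\in\{\pm1\}^\nu$ is a product set. It lies on the sphere of radius $\sqrt{5/8}$ in $\R^\nu$. In case (b), let $\Phi(b)=W(x(b))$. In case (c), let $\Phi(b)=\widetilde W(x(b))$ with $\widetilde W$ from Proposition \ref{prop:rank}, and put $R=N\binom{\ell+d}{d}$.

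In both cases $\Phi$ has rank at most $R$ and $|\Phi(b)-V(x(b))|\le3/100$ on $\{\pm1\}^\nu$. In particular, $|\Phi|\le2\Lambda$. Combining \eqref{eq:gap} with Proposition \ref{prop:fool} for $b$ and for $\tau b$ yields
\begin{align*}
\frac1{10}\le\E\Phi(b)-\E\Phi(\tau b)&\le8\nu R\Lambda\,e^{-k/(4q)}\\
&\le16\,nR\Lambda\,e^{-c\kappa}.
\end{align*}
This is the assertion. \qed

\subsection{When the curse of dimensionality can be overcome}

\begin{corollary}\label{cor:main}
Let $\mathcal G$ be a family of graphs of degree at most $\Delta$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every $\eps\in(0,1)$ we have $\kappa_\eps(G)=\OO(\log(s+1))$ for $G\in\mathcal G$, where $s$ is the number of nodes of $G$.
\item For all $\pi$ and $\rho$ there is a polynomial $p$ such that every $f\in\mathcal F(G,\pi)$, $G\in\mathcal G$, has a $(\rho,p(n))$-Lyapunov function that is a network \eqref{eq:net1} with $N\le p(n)$.
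\item Statement (b) holds with tensor trains of rank at most $p(n)$ in place of networks.
\item For all $\pi$ there are $d\in\N$ and a polynomial $p$ such that every $f\in\mathcal F(G,\pi)$, $G\in\mathcal G$, has a $(1/2,p(n))$-Lyapunov function that is approximated on $K$ within $1/50$ by a function \eqref{eq:net2} with $N\le p(n)$.
\end{enumerate}
\end{corollary}

{\bf Proof:} Since $s\le n$, Theorem \ref{thm:upper} shows that (a) implies (b) and (c). Statement (b) implies (d) with $d=1$. Now assume (c) or (d), fix $\eps$, and take $\pi$ from Theorem \ref{thm:lower}. That theorem bounds $e^{c\kappa_\eps(G)}$ by a polynomial in $n\le d_0s$, which gives (a). \qed

\section{Discussion}\label{sec:discussion}

We close with examples, consequences and limitations of these results.

\begin{enumerate}[(i)]
\item\label{it:ex} For subgraphs of a lattice $\mathbb Z^j$ with fixed $j$, the fragment size is bounded in terms of $\eps$. To see this, delete in each coordinate direction the smallest residue class of hyperplanes modulo $\lceil j/\eps\rceil$. It is also bounded for trees and planar graphs, see \cite{LipT80}. On such graphs $\OO(n^5)$ neurons suffice.

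Suppose instead that every set $S$ of at most $s/2$ nodes has at least $h|S|$ outside neighbors. Then $\kappa_\eps>s/4$ for $\eps<\min\{h/4,1/2\}$. Indeed, otherwise some union of fragments would have between $s/4$ and $s/2$ nodes and at most $\eps s$ neighbors. On such expanders $e^{\Omega(n)}$ neurons are needed when $\Lambda$ is polynomial in $n$. For fixed $\Lambda$, the first bound in Theorem \ref{thm:lower}(c) remains exponential even if $d$ is a sufficiently small multiple of $n$.

All intermediate rates occur. Join expanders with $k$ nodes each to form a chain. Deleting every $\lceil1/\eps\rceil$-th module, with the best offset, shows $\kappa_\eps\le k\lceil1/\eps\rceil$, while $\kappa_\eps>k/4$ for small $\eps$. The curse is thus overcome precisely for $k=\OO(\log n)$. In particular, the threshold is not boundedness of $\kappa_\eps$, which by \cite{Elek21} corresponds to Yu's Property A.

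\item The small-gain approach of \cite{Gru20} produces Lyapunov functions of the form \eqref{eq:net2} with $N\le n$ and $d=d_{\max}$. If such a function satisfies Definition \ref{def:lf} for the system of Theorem \ref{thm:lower}, then $d_{\max}\ge c\kappa/\ln(\ell+1)-2$. This holds in every linear coordinate system. Similarly, part (a) of the theorem shows that polynomial Lyapunov functions for this system have degree greater than $c\kappa$.

\item The lower bound uses the perturbation, and we do not claim it for unperturbed systems with fixed $L$. It does carry over if the Lipschitz constant on $K$ may be of order $\Lambda\sqrt n$, with $\Lambda$ given in advance.

To see this, number the elements of $\Omega_i$ and add a state with $\dot\zeta_i=-\zeta_i$ at each $i\in F$. Take a smooth partition of unity $(\psi_j)$ on $\R$ with $\psi_j=1$ on $[3^j,2\cdot3^j]$, and replace $A(w)$ by $\sum_w\prod_i\psi_{w_i}(\zeta_i/\delta)A(w)$. The new system is smooth and local. It satisfies the same decay estimate, since its matrices are convex combinations of the $A(w)$. The initial value $\zeta_i(0)=2\cdot3^{w_i}\delta$ keeps $w$ fixed on $[0,\ln2]$. We choose $\delta$ of order $1/(\Lambda\sqrt n)$ such that $\|\zeta(0)\|\le1/(400\Lambda)$. Then the transition stays in $K$, and $V(\cdot,0)$ satisfies \eqref{eq:gap} with lower bound $(\ln2)/4-1/200>1/6$. The rest of the proof is unchanged.

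\item Theorem \ref{thm:lower} does not restrict the weights, but its parts (b) and (c) depend on the gradient bound $\Lambda$. For fixed $d$, they remain exponential in $\kappa$, up to polynomial factors in $n$, as long as $\ln\Lambda$ is at most a small multiple of $\kappa$. We do not know whether this restriction can be removed. The theorem makes no statement about general networks with two or more nonlinear layers.

\item The parameter $\eps$ in Theorem \ref{thm:upper} depends on $\pi$, whereas in Theorem \ref{thm:lower} the parameters $d_0$ and $r$ depend on $\eps$. This is why Corollary \ref{cor:main} quantifies over all of them. We have not optimized the constants, and they are large. The results concern storage; training and verification are not addressed.
\end{enumerate}

\section{Conclusion}

For sparsely coupled systems that are uniformly Lipschitz and uniformly exponentially stable, we have shown that the fragment size of the coupling graph governs the worst-case cost of storing a robust Lyapunov function with polynomially bounded gradient. For networks with one nonlinear layer and for tensor trains, this cost is exponential in the fragment size and otherwise polynomial in the dimension. No small-gain condition is needed for the upper bound, and no choice of weights or linear coordinates avoids the lower bound.

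For these architectures, the curse of dimensionality can thus be overcome exactly on graphs with logarithmic fragments. How much further additional nonlinear layers can reach is a natural next question.

\begin{thebibliography}{99}

\bibitem[Ahmadi and Jungers(2016)]{AhmJ16}
A.A. Ahmadi and R.M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Anal. Hybrid Syst.}, 21:118--129, 2016.

\bibitem[Alon and Spencer(2016)]{AloS16}
N. Alon and J.H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem[Baker(1994)]{Bake94}
B.S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41:153--180, 1994.

\bibitem[Barron(1993)]{Barr93}
A.R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem[Bilu and Linial(2006)]{BilL06}
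Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26:495--519, 2006.

\bibitem[Daniely(2017)]{Dani17}
A. Daniely. Depth separation for neural networks. In \emph{Proc. COLT}, 2017.

\bibitem[Debauche et~al.(2023)]{DEJA23}
V. Debauche, A. Edwards, R.M. Jungers, and A. Abate. Stability analysis of switched linear systems with neural Lyapunov functions. arXiv:2312.08190, 2023.

\bibitem[Dolgov et~al.(2021)]{DoKK21}
S. Dolgov, D. Kalise, and K. Kunisch. Tensor decomposition methods for high-dimensional Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Sci. Comput.}, 43:A1625--A1650, 2021.

\bibitem[Eldan and Shamir(2016)]{EldS16}
R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In \emph{Proc. COLT}, 2016.

\bibitem[Elek(2021)]{Elek21}
G. Elek. Uniform local amenability implies Property A. \emph{Proc. Amer. Math. Soc.}, 149, 2021. arXiv:1912.00806.

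\bibitem[Forbes and Kelley(2018)]{ForK18}
M.A. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. In \emph{Proc. FOCS}, 2018. arXiv:1808.06265.

\bibitem[Giesl and Hafstein(2015)]{GieH15}
P. Giesl and S. Hafstein. Review on computational methods for Lyapunov functions. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 20:2291--2331, 2015.

\bibitem[Gr\"une(2020)]{Gru20}
L. Gr\"une. Overcoming the curse of dimensionality for approximating Lyapunov functions with deep neural networks under a small-gain condition. arXiv:2001.08423, 2020.

\bibitem[Gr\"une(2021)]{Gru21}
L. Gr\"une. Computing Lyapunov functions using deep neural networks. \emph{J. Comput. Dyn.}, 8:131--152, 2021.

\bibitem[Gr\"une and Sperl(2026)]{GruS26}
L. Gr\"une and M. Sperl. Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems. arXiv:2602.05020, 2026.

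\bibitem[Haramaty et~al.(2018)]{HaLV18}
E. Haramaty, C.H. Lee, and E. Viola. Bounded independence plus noise fools products. \emph{SIAM J. Comput.}, 47:493--523, 2018.

\bibitem[Lasry and Lions(1986)]{LasL86}
J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.

\bibitem[Lin et~al.(1996)]{LiSW96}
Y. Lin, E.D. Sontag, and Y. Wang. A smooth converse Lyapunov theorem for robust stability. \emph{SIAM J. Control Optim.}, 34:124--160, 1996.

\bibitem[Lipton and Tarjan(1980)]{LipT80}
R.J. Lipton and R.E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.}, 9:615--627, 1980.

\bibitem[Liu(2026)]{Liu26}
J. Liu. Universal approximation of maximal Lyapunov functions with anchored neural networks. arXiv:2608.17290, 2026.

\bibitem[Maiorov(1999)]{Maio99}
V.E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 99:68--94, 1999.

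\bibitem[Mason et~al.(2006)]{MaBC06}
P. Mason, U. Boscain, and Y. Chitour. Common polynomial Lyapunov functions for linear switched systems. \emph{SIAM J. Control Optim.}, 45:226--245, 2006.

\bibitem[Mhaskar(1996)]{Mhas96}
H.N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.}, 8:164--177, 1996.

\bibitem[Mossel et~al.(2006)]{MoST06}
E. Mossel, A. Shpilka, and L. Trevisan. On $\eps$-biased generators in NC$^0$. \emph{Random Structures Algorithms}, 29:56--81, 2006.

\bibitem[Oseledets(2011)]{Osel11}
I.V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33:2295--2317, 2011.

\bibitem[Peet and Papachristodoulou(2012)]{PeeP12}
M.M. Peet and A. Papachristodoulou. A converse sum of squares Lyapunov result with a degree bound. \emph{IEEE Trans. Automat. Control}, 57:2281--2293, 2012.

\bibitem[Pinkus(1999)]{Pink99}
A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.

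\bibitem[Romero et~al.(2021)]{RoWZ21}
M. Romero, M. Wrochna, and S. \v{Z}ivn\'y. Treewidth-pliability and PTAS for Max-CSPs. In \emph{Proc. SODA}, 2021. arXiv:1911.03204.

\bibitem[Sperl et~al.(2025a)]{SpMG25}
M. Sperl, J. Mysliwitz, and L. Gr\"une. On the existence and neural network representation of separable control Lyapunov functions. \emph{Automatica}, 2025.

\bibitem[Sperl et~al.(2025b)]{SSKG25}
M. Sperl, L. Saluzzi, D. Kalise, and L. Gr\"une. Separable approximations of optimal value functions and their representation by neural networks. arXiv:2502.08559, 2025.

\end{thebibliography}

\end{document}
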